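# The Price of Fresh Information: The Exact Trade-off Between Age of Information and Age of Actuation under Bernoulli Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a transmitter with state feedback that sends updates over an erasure channel to an actuator. The actuator harvests one energy unit per slot with probability $\lambda$, and it spends one unit on every update received while energy is available. We determine the region of achievable pairs of average age of information (AoI) and average age of actuation (AoA) for every channel success probability, harvesting probability and finite battery capacity $B$. Whenever the battery is nonempty, the optimal policies compare a weighted age with a threshold given by an explicit recursion and one scalar equation. Always-transmit is AoA-optimal exactly when it keeps the battery full at least a fraction $1-\lambda$ of the time. If harvests are less frequent than channel successes, the large-battery region has a corner: below a critical weight, the AoI has no effect on the optimal value. We also give a closed-form outer bound that becomes exact for rare harvests and large batteries. In the rare-harvest limit, the critical weight is about $0.3233$. The normalized loss from a finite battery is then asymptotic to $\pi^2/(2B^2)$ below this weight and to $\pi^2/(8B^2)$ at it, and it is exponentially small above it.

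## I. Introduction

A remote device often has two tasks: to stay informed and to act. The Age of Information (AoI) [1] measures the first by the age of the newest received update. The Age of Actuation (AoA) [2], [3] measures the second by the time since the last action.

The two tasks can conflict when actions run on harvested energy. Transmitting in every slot minimizes the AoI, but it makes the actuator spend each energy unit as early as possible. Saving energy spaces the actions more evenly, but the transmitter can save it only by withholding information.

Nikkhah, Ephremides, and Pappas [4] exhibited this conflict by comparing an AoI-optimal policy with an AoA-optimal one. A designer with requirements on both metrics needs more than these two operating points. This paper determines all achievable pairs in their model.

### A. Related Work

*1) Randomized Policies:* The AoA was analyzed under state-independent policies in [2], [3], [5]. In [3], the AoI is minimized under an AoA constraint by tuning access probabilities in a wireless power transfer system. This does not bound what state-dependent scheduling can achieve.

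*2) Dynamic Policies:* When an energy-harvesting source pays for its transmissions, waiting can reduce the AoI [6]. For unit-rate Poisson harvests, Wu, Yang, and Wu [7] found the optimal ages $0.9012$ for a unit battery and $1/2$ for an infinite one. They also gave a policy within $O((\log B/B)^2)$ of $1/2$.

Arafa et al. [8] and Bacinoglu et al. [9] showed that monotone thresholds are optimal for finite batteries and that the smallest threshold equals the optimal age. We borrow from [8] the idea of expressing all thresholds through this one number. Erasures are treated for infinite batteries in [10] and for unit batteries in [11]. These works do not distinguish reception from actuation.

The closest work is [4]. It proves a threshold property in the AoA for a truncated Markov decision process (MDP), computes the AoA of always-transmit, and orders the four averages obtained under the two extreme policies. The optimal AoA, and the parameters for which the two policies coincide, are obtained there numerically. To our knowledge, the trade-off between the two extremes has not been characterized.

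### B. Contribution

All results concern the model of [4]: unit Bernoulli harvests, independent erasures, state feedback, and automatic actuation upon reception.

- We determine the AoI–AoA region and its optimal policies for every finite battery, without truncating the ages (Theorem 1).
- We give a closed-form necessary and sufficient condition for always-transmit to be AoA-optimal (Theorem 2).
- When harvests are less frequent than channel successes, we find the large-battery region and prove that it has a corner (Theorem 3).
- We prove a closed-form outer bound for all parameters (Theorem 4). It is exact in the limit of rare harvests and large batteries (Theorem 5 and Corollary 1).
- In the rare-harvest limit, we prove that the finite-battery loss changes from polynomial to exponential at a critical weight, and we find the constants and the exponent (Theorem 5).

## II. System Model

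### A. System Dynamics

Fix $0<\lambda<1$, $0<\mu\le1$ and an integer capacity $B\ge1$. Write $\bar\lambda=1-\lambda$ and $\bar\mu=1-\mu$.

Before slot $k$, the transmitter chooses $d(k)\in\{0,1\}$. The channel outcome $M(k)\sim\mathrm{Bernoulli}(\mu)$ and the harvest $\Lambda(k)\sim\mathrm{Bernoulli}(\lambda)$ are then drawn, independently of each other and of the past. The reception indicator, the actuation indicator and the battery level are

$$
\begin{aligned}
\rho(k)&=d(k)M(k),\\
\omega(k)&=\rho(k)\,\mathbf 1\{b(k-1)+\Lambda(k)\ge1\},\\
b(k)&=\min\{b(k-1)+\Lambda(k)-\omega(k),\,B\}.
\end{aligned}
$$

A policy may be randomized and may use the whole past.

### B. Considered Timeliness Metrics and Their Region

The AoI and the AoA evolve as

$$I(k)=1+(1-\rho(k))I(k-1),\qquad A(k)=1+(1-\omega(k))A(k-1).$$

The initial state is $(A,I,b)=(1,1,0)$, so $I(k)\le A(k)$ for all $k$. Let $\bar I=\limsup_n\frac1n\sum_{k<n}\mathbb EI(k)$, and define $\bar A$ in the same way. We consider policies with $\bar A<\infty$.

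The *AoI–AoA region* $\mathcal R_B$ is the closure of the set of pairs $(I,A)$ for which some policy has $\bar I\le I$ and $\bar A\le A$. For a weight $w\in[0,1]$, put $\alpha=1-w$ and

$$g_B(w)=\inf\,(w\bar I+\alpha\bar A).$$

Randomizing between policies at time zero shows that $\mathcal R_B$ is convex. It is also closed and upward closed, so

$$\mathcal R_B=\{(I,A):\ wI+(1-w)A\ge g_B(w)\ \text{ for all }w\in[0,1]\}.\tag{1}$$

## III. Joint AoI and AoA Optimization

### A. MDP Characterization

The instant cost is the *weighted age* $Z=wI+\alpha A$. While the battery is nonempty, a reception resets both ages. Hence $Z$ either grows by one or drops to one, like a single age. The two ages act separately only at an empty battery, where a reception can refresh the AoI without spending energy.

**Nonempty battery.** Let $N_t\sim\mathrm{Binomial}(t,\lambda)$. Given $\gamma\ge0$, set $x_j=\gamma$ for $j\le0$, and define $x_1,x_2,\dots$ by

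$$\frac{\bar\lambda}{\lambda}x_j=\frac\gamma\lambda+\frac{\bar\mu}{\mu}x_{j-1}+\sum_{t\ge1}\mathbb E\,(x_{j-N_t}-t)_+ .\tag{2}$$

This recursion involves neither $w$ nor $B$. For $b\ge1$, define

$$\tau_b=x_{B-b},\qquad W_b(z)=\sum_{t\ge0}\mathbb E\,(\tau_{b+N_t}-z-t)_+ .$$

Also define

$$\tau_0=\frac{\mu\gamma+\bar\mu\tau_1+\lambda\mu W_1(1)}{\bar\lambda},\qquad Q(z)=\frac{\tau_0-z}{\mu}+W_1(z+1).\tag{3}$$

**Lemma 1.** Equation (2) determines $x_0,\dots,x_j\ge0$ uniquely for $\gamma$ in an interval $[0,\hat\gamma_j)$, and has no such solution beyond it. On this interval, $x_j$ increases continuously from $0$ to $\infty$. For $\gamma<\hat\gamma_{B-1}$,

$$\tau_0\ge\tau_1\ge\dots\ge\tau_B=\gamma,$$

and $Q(z)\le0$ if and only if $z\ge\tau_0$.

*Proof.* See Appendix A.

**Empty battery.** Let $X$ be the slot of the first harvest, and let $Z_t=Z(t-1)$ be the weighted age before slot $t$. Take a number $g$ and a nonincreasing function $Q$ on $[1,\infty)$ such that $Q(z)+z/\mu$ is bounded. Define

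$$\Phi_w(g,Q)=\inf\ \mathbb E\Big[\sum_{t=1}^{X}(Z_t-g)-(1-\rho(X))\,Q(Z_X)\Big],\tag{4}$$

where the infimum is over policies.

This is a two-action problem with discount factor $\bar\lambda$, costs of linear growth, and no battery variable. By discounted dynamic programming [12, Sec. 6.10], $\Phi_w(g,Q)=u(1,1)$. Here $u(a,i)=O(a)$ is the limit of value iteration and solves

$$u(a,i)=z-g-\lambda Q(z)+\bar\lambda u(a+1,i+1)-\mu\,\Theta(a,i)_+,\tag{5}$$

with $z=wi+\alpha a$ and

$$\Theta(a,i)=\bar\lambda\,[u(a+1,i+1)-u(a+1,1)]-\lambda Q(z).$$

### B. Optimality Analysis

With $Q$ given by (3), set $F_B(\gamma)=\Phi_w(\gamma+1/\mu,\,Q)$.

**Theorem 1.** Let $0<\lambda<1$, $0<\mu\le1$, $B\ge1$ and $w\in[0,1]$. The function $F_B$ is continuous and strictly decreasing on $[0,\hat\gamma_{B-1})$, and it has exactly one root $\gamma_B$. The AoI–AoA region is (1) with

$$g_B(w)=\frac1\mu+\gamma_B .$$

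This value is attained by the following policy, evaluated at $\gamma=\gamma_B$.

1. At battery level $b\ge1$, transmit if and only if $wI+\alpha A\ge\tau_b$.
2. At an empty battery, transmit if and only if $\Theta(A,I)\ge0$. For each $A$, this is a threshold rule in $I$. It transmits whenever $wI+\alpha A\ge\tau_0$.

*Proof.* See Appendix B.

**Remark 1.** For $w=0$, the function $u$ does not depend on $i$. The rule is then $A\ge\tau_b$ at every level, including $b=0$. Lemma 1 therefore gives the battery-threshold structure observed numerically in [4].

### C. The Greedy Region

Let $r=\lambda\bar\mu/(\bar\lambda\mu)$. Under always-transmit, the stationary probability of battery level $b$ is proportional to $r^b$ [4].

**Theorem 2.** Always-transmit minimizes the average AoA if and only if

$$\frac{r^B}{1+r+\dots+r^B}\ \ge\ 1-\lambda,\tag{6}$$

that is, if and only if it keeps the battery full at least a fraction $1-\lambda$ of the time.

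*Proof.* See Appendix C.

## IV. Large Batteries and Rare Harvests

### A. A Critical Weight

Assume $\lambda<\mu$. Define $\eta=1/\lambda-1/\mu$, $x^*=\lceil\eta\rceil$, and

$$S(x)=\sum_{t\ge1}(x-t)_+,\qquad G(x)=\lambda\,[\eta x-S(x)].$$

Off the integers, $G'(x)=\lambda(\eta-\lfloor x\rfloor)$ for $x>0$. Hence $G$ increases strictly on $[0,x^*]$ and is maximal at $x^*$. Put $A^*=1/\mu+G(x^*)$ and

$$Q_x(z)=\frac{x-z}{\mu}+S(x-z),\qquad D_w(x)=\Phi_w\Big(\frac1\mu+G(x),\,Q_x\Big).$$

**Theorem 3.** Let $\lambda<\mu$, and let $\xi_w=\max\{x\in[0,x^*]:D_w(x)\ge0\}$.

1. The limit $g_\infty(w)=\lim_{B\to\infty}g_B(w)$ equals $1/\mu+G(\xi_w)$. Moreover, $g_B(w)\ge g_\infty(w)$ for every $B$.
2. The equation $D_w(x^*)=0$ has exactly one root $w_c\in(0,1)$. For $w\le w_c$, we have $g_\infty(w)=A^*$. For $w>w_c$, we have $g_\infty(w)<A^*$, and for each fixed $b\ge1$ the optimal threshold $\tau_b$ tends to $\xi_w$ as $B\to\infty$.
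3. Every policy, with any battery capacity, satisfies
$$\bar A-A^*\ \ge\ \frac{w_c}{1-w_c}\,(A^*-\bar I).\tag{7}$$
No larger constant is valid for all policies and capacities.

*Proof.* See Appendix D.

### B. A Closed-Form Frontier

Let $Y$ be exponential with mean one. For $0\le w<1$ and $y\ge0$, define

$$H_w(y)=y-\frac{y^2}2+\frac12\mathbb E(y-\alpha Y)_+^2-\alpha=w(y-\alpha)-\alpha^2e^{-y/\alpha}.\tag{8}$$

This function is strictly increasing, and $H_w(0)=-\alpha$. Set

$$\zeta_w=\max\{y\in[0,1]:H_w(y)\le0\},\qquad\Gamma(w)=\zeta_w-\frac{\zeta_w^2}{2},\qquad\Gamma(1)=0.$$

Let $\theta^*\approx0.4777$ solve $\theta=e^{-(1+\theta)/2}$, and let

$$w^*=\frac{\theta^*}{1+\theta^*}\approx0.3233.$$

Then $H_w(1)=w^2-\alpha^2e^{-1/\alpha}$ has the sign of $w-w^*$. Thus $\Gamma(w)=1/2$ exactly when $w\le w^*$.

**Theorem 4.** For all $\lambda$, $\mu$, $B$ and $w$, every policy satisfies

$$\lambda\,(w\bar I+\alpha\bar A)\ge\Gamma(w).$$

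*Proof.* See Appendix E.

**Theorem 5.** Fix $\mu\in(0,1]$ and $w\in[0,1)$.

1. For each $B$, the limit $\Gamma_B(w)=\lim_{\lambda\to0}\lambda g_B(w)$ exists and does not depend on $\mu$.
2. As $B\to\infty$,
$$\Gamma_B(w)-\Gamma(w)=\begin{cases}(1+o(1))\,\pi^2/(2B^2),&w<w^*,\\ (1+o(1))\,\pi^2/(8B^2),&w=w^*,\\ \sigma^{-B+o(B)},&w>w^*,\end{cases}$$
where $\sigma>1$ solves $e^{\zeta_w(\sigma-1)}=\sigma$.
3. As $\lambda\to0$, we have $\lambda g_\infty(w)\to\Gamma(w)$ and $w_c\to w^*$.

*Proof.* See Appendix F.

**Corollary 1.** The limiting normalized region $\{(I,A):wI+\alpha A\ge\Gamma(w)\text{ for all }w\}$ has the Pareto frontier

$$I=\frac{\zeta^2}{2}-(1-\zeta)\frac{(s-1)^2e^{s}}{s},\qquad A=\frac{\zeta^2}{2}+(1-\zeta)\Big(s+1-\frac1s\Big),\tag{9}$$

where $\zeta=s(s-1)/(s-1+e^{-s})$ and $1\le s\le1+\theta^*$.

*Proof.* See Appendix G.

## V. Results

### A. Illustration of the Results

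The table evaluates the large-battery, rare-harvest frontier (9). Ages and thresholds are in units of $1/\lambda$.

| $s$ | AoI weight $w$ | Threshold $\zeta$ | AoI | AoA |
|---|---|---|---|---|
| 1 | 1 | 0 | 0 | 1 |
| 1.1 | 0.769 | 0.254 | 0.012 | 0.921 |
| 1.2 | 0.601 | 0.479 | 0.057 | 0.827 |
| 1.3 | 0.476 | 0.681 | 0.151 | 0.720 |
| 1.4 | 0.381 | 0.866 | 0.313 | 0.601 |
| $1+\theta^*$ | $\le0.323$ | 1 | 0.5 | 0.5 |

As an example of Theorem 1, take $B=1$, $\mu=1$, $\lambda=1/2$ and $w=0$. On $[1/2,1]$ we get $\tau_0=2\gamma$ and $F_1(\gamma)=5/2-3\gamma$. The optimal AoA is therefore $11/6$, compared with $2$ under always-transmit.

### B. Analysis of the Results

**The interior of the trade-off.** In the table, mixing the two extreme policies gives only the line $I+A=1$. The frontier lies well below this line. The gain arises because the transmitter refreshes the AoI almost for free while the battery is empty, and then waits once a unit has been stored.

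**The corner.** Let $\lambda<\mu$. By (7), any policy with $\bar A\le A^*+\varepsilon$ has $\bar A-\bar I\le\varepsilon/w_c$. Nearly optimal actuation thus forces the information to be nearly as old as the last action. This explains why the two averages almost coincide under the AoA-optimal policy in the large-battery experiments of [4].

**Battery sizing.** In the rare-harvest limit, a normalized loss $\varepsilon$ requires a battery of order $\varepsilon^{-1/2}$ if $w\le w^*$. It requires a battery of order $\log(1/\varepsilon)$ if $w^*<w<1$.

**The greedy region.** For $B=1$, condition (6) reads $\lambda^2\bar\mu\ge\bar\lambda^2\mu$. Its boundary is symmetric about $(1/2,1/2)$, as observed in [4]. The region shrinks as $B$ grows, and (6) holds for all $B$ exactly when $\mu\le\lambda^2/(1-\lambda+\lambda^2)$. The exact boundary therefore does not approach the diagonal $\mu=\lambda$. The near-diagonal curve reported in [4] for $B=10$ marks where the transmission rate is approximately one.

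## VI. Conclusion

We determined the AoI–AoA region of an actuator with Bernoulli harvests, independent erasures and state feedback. A single weighted age governs the optimal decisions whenever energy is stored. For $\lambda<\mu$ and large batteries, the region has a corner at a critical weight. For rare harvests, the large-battery frontier is explicit, and the critical weight separates polynomial from exponential finite-battery loss. Correlated harvests and transmitters without battery feedback are not covered by these results.

## Appendix A: Proof of Lemma 1

Move the terms with $N_t=0$ to the left side of (2). The equation becomes $\psi(x_j)=c_j$, where

$$\psi(x)=\sum_{t\ge1}\bar\lambda^t\min(x,t),\qquad c_j=\frac\gamma\lambda+\frac{\bar\mu}{\mu}x_{j-1}+\sum_{t\ge1}\mathbb E\big[(x_{j-N_t}-t)_+;\,N_t\ge1\big].$$

The map $\psi$ is an increasing continuous bijection from $[0,\infty)$ onto $[0,\bar\lambda/\lambda^2)$. The quantity $c_j$ is continuous and nondecreasing in the earlier terms, and it is strictly increasing in $\gamma$. Also, $c_j\ge\lambda(x_{j-1}-1)$.

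Start with $\hat\gamma_0=\infty$. By induction, $c_j$ increases continuously from $0$ to $\infty$ on $[0,\hat\gamma_{j-1})$. It reaches $\bar\lambda/\lambda^2$ at a unique point $\hat\gamma_j$. This proves the first two claims.

Next, $c_1\ge\gamma/\lambda\ge\psi(\gamma)$, so $x_1\ge x_0$. If the sequence is nondecreasing up to index $j\ge1$, then $c_{j+1}\ge c_j$, so $x_{j+1}\ge x_j$. Hence $\tau_1\ge\dots\ge\tau_B$.

Conditioning on the first trial of $N_t$ gives

$$W_b(z)=(\tau_b-z)_++\lambda W_{b+1}(z+1)+\bar\lambda W_b(z+1).\tag{10}$$

The same conditioning turns (2) into

$$\frac{\bar\lambda}{\lambda}\tau_b=\frac\gamma\lambda+\frac{\bar\mu}{\mu}\tau_{b+1}+\lambda W_{b+1}(1)+\bar\lambda W_b(1),\qquad1\le b<B.\tag{11}$$

Take $b=1$, and use $\tau_2\le\tau_1$ and $W_2\le W_1$. This yields

$$\gamma+\lambda W_1(1)\ge(\bar\lambda-\lambda\bar\mu/\mu)\,\tau_1 .$$

The inequality also holds for $B=1$, where $\tau_1=\gamma$. Substituting it into (3) gives $\tau_0\ge\tau_1$.

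Finally, $W_1(z+1)$ is nonnegative and vanishes for $z\ge\tau_1$. So $Q(z)\le0$ exactly when $z\ge\tau_0$. ∎

## Appendix B: Proof of Theorem 1

### A. The Root

By (4), $\Phi_w$ has slope $-1/\lambda$ in $g$. It is nonincreasing in $Q$ and 1-Lipschitz in $Q$ for the supremum norm. By Lemma 1, $Q$ increases with $\gamma$, continuously in that norm. Hence $F_B$ is continuous and strictly decreasing.

At $\gamma=0$ we have $g=1/\mu$ and $Q(z)=-z/\mu$. Write $I_t=I(t-1)$. Since $Z_t\ge I_t$, the objective in (4) is at least

$$\mathbb E\Big[\sum_{t=1}^X\Big(I_t-\frac1\mu\Big)+\frac{I_{X+1}-1}{\mu}\Big]=\mathbb E\sum_{t=1}^X\Big(I_t-\frac1\mu+\frac{I_{t+1}-I_t}{\mu}\Big).$$

The event $\{X\ge t\}$ is determined before slot $t$, and $\mathbb E[I_{t+1}-I_t\mid\text{past}]\ge1-\mu I_t$. Thus $F_B(0)\ge0$. For $w=1$, always-transmit gives equality.

The policy that never transmits gives

$$F_B(\gamma)\le\frac1{\lambda^2}-\frac{\tau_0}{\mu}.\tag{12}$$

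The right side tends to $-\infty$ as $\gamma\uparrow\hat\gamma_{B-1}$. So the root exists and is unique.

### B. The Bellman Equation

Take $\gamma=\gamma_B$ and $g=\gamma+1/\mu$. For $b\ge1$, define

$$h_b(z)=\frac z\mu+\ell_b-W_b(z),\qquad\ell_1=-\frac{\tau_0+1}{\mu},\qquad\ell_{b+1}=\ell_b-\frac{\tau_b-\gamma}{\lambda}.$$

Then $h_{B+1}=h_B$, which accounts for overflow, and $h_1(z+1)=-Q(z)$. Define a function on states by

$$h(a,i,b)=h_b(wi+\alpha a)\quad(b\ge1),\qquad h(a,i,0)=u(a,i).$$

Write $v_b=h(1,1,b)$. Then $v_0=F_B(\gamma_B)=0$.

Fix $1\le b\le B$. The expected next value of $h$ without a reception is

$$n_b(z)=\lambda h_{b+1}(z+1)+\bar\lambda h_b(z+1).$$

With a reception, it is $m_b=\lambda v_b+\bar\lambda v_{b-1}$. By (10),

$$z-g+n_b(z)=h_b(z)+(z-\tau_b)_+ .\tag{13}$$

We claim that

$$m_b=\frac1\mu+\ell_b+\gamma+\frac{\bar\mu}{\mu}\tau_b .\tag{14}$$

For $b\ge2$, the definitions give

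$$m_b=\frac1\mu+\ell_b+\frac{\bar\lambda}{\lambda}(\tau_{b-1}-\gamma)-\lambda W_b(1)-\bar\lambda W_{b-1}(1),$$

and (14) follows from (11) at level $b-1$. For $b=1$, we have $m_1=-\lambda\tau_0/\mu-\lambda W_1(1)$, and (14) is the definition of $\tau_0$.

From (14),

$$n_b(z)-m_b=\frac{z-\tau_b}{\mu}-\big[\lambda W_{b+1}(z+1)+\bar\lambda W_b(z+1)\big].$$

The bracket is nonnegative. It vanishes for $z\ge\tau_b$ because the thresholds are monotone. Therefore $\mu(n_b(z)-m_b)_+=(z-\tau_b)_+$, and (13) becomes

$$g+h_b(z)=z+\min\{n_b(z),\ \bar\mu\,n_b(z)+\mu\,m_b\}.$$

This is the average-cost Bellman equation at level $b$. Transmission attains the minimum exactly when $z\ge\tau_b$.

Now let $b=0$. A harvest without a reception leads to the value $h_1(z+1)=-Q(z)$. A harvest with a reception leads to $v_0=0$. The Bellman equation is therefore (5), and transmission attains the minimum exactly when $\Theta\ge0$.

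Since $-Q$ is increasing, value iteration shows that $u(a,i)$ is nondecreasing in $i$. Hence $\Theta(a,i)$ is nondecreasing in $i$, and $\Theta\ge0$ whenever $Q(z)\le0$.

### C. Verification

We have $|h|\le CA$ for a constant $C$. Summing the Bellman inequality along any policy gives

$$\sum_{k<n}\mathbb EZ(k)\ge ng-\mathbb E\,h(A(n),I(n),b(n)).\tag{15}$$

If $\bar A<\infty$, then $\liminf_n\mathbb EA(n)/n=0$. Hence $w\bar I+\alpha\bar A\ge g$.

Under the stated policy, (15) is an equality. For $w<1$, this policy transmits whenever $A\ge\tau_0/\alpha$. For $w=1$, we have $\gamma_B=0$, and it always transmits. Each transmission causes an actuation with probability at least $\lambda\mu$. So $A(k)$ has geometric tails uniformly in $k$.

The state probabilities of a countable Markov chain have Cesàro limits, and only finitely many states share a value of $A$. Thus $\bar I$ and $\bar A$ exist as limits, and $w\bar I+\alpha\bar A=g$. ∎

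## Appendix C: Proof of Theorem 2

Take $w=0$, and write $P_n=\sum_{k=0}^nr^k$, with $P_{-1}=0$. As $\gamma$ grows, $\tau_0$ increases continuously from $0$ to $\infty$. Let $\gamma^\circ$ be the point where $\tau_0=1$.

For $\gamma\le\gamma^\circ$, all thresholds are at most one, so the positive parts in (2) and (3) vanish. The recursion becomes $x_j=\gamma/\bar\lambda+rx_{j-1}$, which gives

$$x_j=\gamma+\frac{\lambda\gamma}{\bar\lambda\mu}P_{j-1},\qquad\tau_0=\frac{\gamma P_{B-1}}{\bar\lambda}.$$

Hence $\gamma^\circ=\bar\lambda/P_{B-1}$.

In this range $Q\le0$ on $[1,\infty)$, so always-transmit attains (4). Therefore

$$F_B(\gamma)=\frac1{\lambda^2}-\frac{\gamma+1/\mu}{\lambda}-\frac{\bar\mu}{\mu}\Big(\tau_0-\frac1\lambda\Big)=\frac{\bar\lambda}{\lambda^2}-\frac{\gamma P_B}{\lambda}.$$

It follows that $\gamma_B\le\gamma^\circ$ if and only if $P_{B-1}\le\lambda P_B$, which is (6). In that case, the policy of Theorem 1 is always-transmit.

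Otherwise $\tau_0>1$ at the root. Transmitting in state $(1,1,0)$ then exceeds the Bellman minimum by $\lambda\mu Q(1)>0$. Always-transmit visits this state with positive frequency: from any state, it is reached after $B$ receptions without a harvest followed by one reception with a harvest. Keeping this excess in (15) gives $\bar A>g_B(0)$. ∎

## Appendix D: Proof of Theorem 3

### A. The Limit

The function $D_w$ is continuous and strictly decreasing on $[0,x^*]$, and $D_w(0)=F_B(0)\ge0$. So $\xi_w$ is well defined.

A constant sequence $x$ satisfies (2) exactly when $G(x)=\gamma$. Any finite limit of $(x_j)$ satisfies the same equation.

Fix $x\in[0,x^*]$, and take $\gamma=G(x)\in[0,x]$. By the monotonicity of $c_j$, all $x_j$ exist and are at most $x$. Since $G$ is strictly increasing on $[0,x]$, they increase to $x$.

As $B\to\infty$, it follows that $W_1(z+1)\uparrow S(x-z)$ uniformly in $z\ge1$. Also,

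$$\tau_0\uparrow\frac{\mu G(x)+\bar\mu x+\lambda\mu S(x)}{\bar\lambda}=x .$$

Hence $F_B(G(x))\downarrow D_w(x)$.

Taking $x=\xi_w$ gives $\gamma_B\ge G(\xi_w)$ for every $B$. For the matching upper bound, there are two cases.

- Suppose $\xi_w<x^*$. Every $x\in(\xi_w,x^*]$ has $D_w(x)<0$, so $\gamma_B<G(x)$ for large $B$. Thus $\gamma_B\to G(\xi_w)$. The optimal $\tau_b$ lies between $x$ and the term $x_{B-b}$ computed at $\gamma=G(\xi_w)$, so $\tau_b\to\xi_w$.
- Suppose $\xi_w=x^*$, and take any $\gamma>G(x^*)$. The sequence $(x_j)$ has no finite limit. If it terminates, then $\gamma_B<\hat\gamma_{B-1}\le\gamma$ for large $B$. Otherwise it diverges, and (12) gives $F_B(\gamma)<0$ for large $B$. Thus $\gamma_B\to G(x^*)$.

### B. The Critical Weight

For a fixed policy, $Z_t$ is affine in $w$. Also, $-Q_{x^*}$ is concave and Lipschitz on $[1,\infty)$. So $w\mapsto D_w(x^*)$ is an infimum of uniformly Lipschitz concave functions. It is therefore concave and continuous.

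At $w=1$, we have $D_1(x^*)<D_1(0)=0$.

At $w=0$, we have $Z_t=t$ for $t\le X$, and it is optimal in (4) to transmit exactly when $t\ge x$. With $g=1/\mu+G(x)$, this gives

$$D_0(x)=\frac1{\lambda^2}-\frac g\lambda-\mathbb EQ_x(X)-\mathbb E(X-x)_+ .$$

Substitute $\mathbb ES(x-X)=S(x)-\sum_{t\ge1}\bar\lambda^{t-1}(x-t)_+$. The result is

$$D_0(x)=\sum_{t\ge1}\bar\lambda^{t}(t-x)_+>0 .$$

By concavity, $D_w(x^*)$ has a unique zero $w_c\in(0,1)$. It is positive before $w_c$ and negative after it. So $\xi_w=x^*$ exactly when $w\le w_c$, which proves part 2.

Inequality (7) is $g_B(w_c)\ge A^*$, rearranged. A larger constant would imply $g_\infty(w)\ge A^*$ for some $w>w_c$, contradicting part 2. ∎

## Appendix E: Proof of Theorem 4

The case $w=1$ is trivial. Let $w<1$, and put $\xi=\zeta_w/\lambda$. Divide time into cycles, each starting at a time $k$ with $A(k)=1$. Within a cycle, denote the successive weighted ages by $Z_1,Z_2,\dots$. We use the bound $S(x)\le x_+^2/2$.

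If the cycle starts with a nonempty battery, then $Z_t=t$. Every initial segment of the cycle satisfies

$$\sum_t(Z_t-\xi)\ge-\xi^2/2.$$

If it starts with an empty battery, let $X=X_k$ be the number of slots until the next harvest. This variable is geometric and independent of the history up to time $k$. The cycle has at least $X$ terms, and $Z_t\ge\alpha t$ for $t\le X$.

From the harvest slot on, any reception ends the cycle. So later terms satisfy $Z_t\ge\alpha X+t-X$. Every initial segment with at least $X$ terms therefore satisfies

$$\sum_t(Z_t-\xi)\ge J(X):=\sum_{t=1}^X(\alpha t-\xi)-\frac12(\xi-\alpha X)_+^2 .$$

A shorter segment has sum at least $J(X)-X^2$.

A sum of $X$ independent unit exponentials has the law of $Y/\lambda$ and has conditional mean $X$. Jensen's inequality and (8) give

$$\lambda^2\,\mathbb EJ(X)\ge\alpha-\zeta_w-\frac12\mathbb E(\zeta_w-\alpha Y)_+^2=-H_w(\zeta_w)-\frac{\zeta_w^2}2 .$$

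Hence $\mathbb EJ(X)\ge-\xi^2/2$.

Each cycle after the first needs one energy unit. So the expected number of cycles starting before time $n$ is at most $1+\lambda n$. Only the last cycle can be incomplete, and $\mathbb E\max_{k<n}X_k^2\le(n\,\mathbb EX^4)^{1/2}$. Conditioning on the history at each cycle start, we obtain

$$\sum_{k<n}\mathbb EZ(k)\ge n\xi-(1+\lambda n)\frac{\xi^2}{2}-O(\sqrt n).$$

Dividing by $n$ gives $w\bar I+\alpha\bar A\ge\Gamma(w)/\lambda$. ∎

## Appendix F: Proof of Theorem 5

### A. The Rare-Harvest Limit

**Lemma 2.** Let $V\ge0$ be continuous and nonincreasing on $[0,\infty)$. Suppose that, as $\lambda\to0$ with $\mu$ fixed,

$$\lambda g\to\beta,\qquad\sup_{z\ge1}\big|\lambda^2(Q(z)+z/\mu)-V(\lambda z)\big|\to0.$$

Then $\lambda^2\Phi_w(g,Q)\to\alpha-\beta-\mathbb EV(\alpha Y)$.

*Proof.* Since $\mathbb EZ_X\le1/\lambda$, replacing $\lambda^2Q(Z_X)$ by $V(\lambda Z_X)$ causes an error $o(1)$, uniformly over policies. The lower bound then follows from $Z_t\ge\alpha t$, from $V\ge0$, and from the convergence of $\lambda X$ to $Y$ in distribution.

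For the upper bound, transmit in every $m$th slot, where $m=\lceil\lambda^{-1/2}\rceil$. Receptions are then independent of $X$, and $\mathbb EI_t\le m/\mu=o(1/\lambda)$. Also, $\Pr\{\rho(X)=1\}\le1/m$. Thus $\lambda^2\,\mathbb E\sum_{t\le X}Z_t\to\alpha$, and $\lambda Z_X\to\alpha Y$ in distribution. ∎

For $y\ge0$ and $n\ge0$, define

$$K_n(y)=\int_0^y(y-t)\,e^{-t}\frac{t^n}{n!}\,dt,$$

and set $K_n(y)=0$ for $y<0$. These functions are convex and nondecreasing. For $y\ge0$, they satisfy $K_0(y)=y-1+e^{-y}$ and

$$\sum_{n\ge0}K_n(y)=\frac{y^2}2,\qquad\sum_{n\ge0}nK_n(y)=\frac{y^3}6,\qquad\sum_{n>i}K_n'(y)=K_i(y)\le yK_i'(y).\tag{16}$$

Given $\beta\ge0$, set $y_j=\beta$ for $j\le0$. For $j\ge1$, let

$$y_j=\beta+\sum_{n\ge0}K_n(y_{j-n}),\quad\text{equivalently}\quad1-e^{-y_j}=\beta+\sum_{n\ge1}K_n(y_{j-n}).\tag{17}$$

The argument of Appendix A applies to (17). The sequence is nondecreasing, and $y_{B-1}$ increases continuously from $0$ to $\infty$ on an interval $0\le\beta<\hat\beta$. On that interval, the function

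$$\tilde F_B(\beta)=\alpha-\beta-\sum_{n\ge0}\mathbb EK_n(y_{B-1-n}-\alpha Y)\tag{18}$$

decreases strictly and continuously from $\alpha$ to $-\infty$.

Put $\gamma=\beta/\lambda$ in (2), and multiply by $\lambda^2$. The Poisson limit of the binomial law gives, locally uniformly in $y$,

$$\lambda^2\psi(y/\lambda)\to1-e^{-y},\qquad\lambda^2\sum_{t}\Pr\{N_t=n\}\,(y/\lambda-t)_+\to K_n(y).$$

The terms with $N_t\ge j$ share the threshold $\gamma$ and can be grouped, so only finitely many limits are involved. By induction, for $j\le B-1$ the term $x_j$ exists for small $\lambda$, and $\lambda x_j\to y_j$.

Moreover, $\tau_0=O(1/\lambda)$. So Lemma 2 applies with $V(z)=\sum_nK_n(y_{B-1-n}-z)$, and $\lambda^2F_B(\beta/\lambda)\to\tilde F_B(\beta)$. By monotonicity, $\lambda\gamma_B$ converges to the root of $\tilde F_B$. This root is $\Gamma_B(w)$, which proves part 1.

### B. Two Estimates

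From now on, take $B\ge2$ and $\beta=\Gamma_B(w)$. By Theorem 4, $\beta\ge\Gamma(w)>0$. Write

$$q(y)=\beta-y+\frac{y^2}{2},\qquad q_j=q(y_j),\qquad\Delta_j=y_j-y_{j-1},\qquad\bar y=y_{B-1}.$$

By (16) and (17), for $1\le j\le B-1$,

$$q_j=\sum_{n\ge1}\big[K_n(y_j)-K_n(y_{j-n})\big]\ \ge\ K_1'(\beta)\,\Delta_j .\tag{19}$$

Since $\Delta_1\ge\beta^2/2>0$, each of these $q_j$ is positive.

The equation $\tilde F_B(\beta)=0$ can be written as

$$H_w(\bar y)+q(\bar y)=\sum_{n\ge1}\mathbb E\big[K_n(\bar y-\alpha Y)-K_n(y_{B-1-n}-\alpha Y)\big].$$

By convexity and (19), the right side lies between $0$ and $q(\bar y)$. Hence

$$0\le-H_w(\bar y)\le q(\bar y).\tag{20}$$

Also, (18) and $K_0(y)\ge y-1$ give $\bar y\le3$.

### C. The Case $w\le w^*$

Here $\beta=1/2+\delta$ with $\delta\ge0$, and $q(y)=\delta+(y-1)^2/2$. We count the steps that the sequence spends near $y=1$. The idea is the classical passage-time estimate near a tangent bifurcation [13], adapted to a recursion with memory.

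Define

$$L_j=\sum_{n\ge1}\sum_{i=0}^{n-1}K_n(y_{j-i}).$$

For $j\ge1$, (19) gives $L_j-L_{j-1}=q_j$. By (16),

$$0\le\frac{y_j^3}{6}-L_j=\sum_{i\ge1}\int_{y_{j-i}}^{y_j}K_i(t)\,dt\le y_jq_j .\tag{21}$$

Thus $\sum_{j=1}^{B-1}q_j\le9/2$. In particular, $\delta\to0$ as $B\to\infty$.

Fix a small $\varepsilon>0$, and take $B$ so large that $\delta\le\varepsilon^2/2$. At most $9/\varepsilon^2$ indices $j\ge1$ have $|y_j-1|>\varepsilon$. The remaining indices form a window $j_1\le j\le j_2$ of length $B-O(\varepsilon^{-2})$. In this window, $q_j\le\varepsilon^2$.

Set $\nu_j=2L_j-1/3$, so that $\nu_j-\nu_{j-1}=2q_j$. For $j$ in the window, (21) shows that every $\nu\in[\nu_{j-1},\nu_j]$ satisfies $\nu=y_j-1+O(q_j)$. Consequently $2\delta+\nu^2=2q_j(1+O(\varepsilon))$, with an absolute implied constant. Summing over the window gives

$$\int_{\nu_{j_1-1}}^{\nu_{j_2}}\frac{d\nu}{2\delta+\nu^2}=(1+O(\varepsilon))\,(j_2-j_1+1).\tag{22}$$

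It remains to locate the endpoints. At the lower end, $y_{j_1-1}<1-\varepsilon$, and (19) gives $\Delta_{j_1}=O(\varepsilon^2)$. Hence $\nu_{j_1-1}\le-\varepsilon/2$.

*Suppose $w<w^*$.* Then $H_w(1)<0$, so for small $\varepsilon$, (20) excludes $|\bar y-1|\le\varepsilon$. Hence $j_2<B-1$ and $y_{j_2+1}>1+\varepsilon$. Subtracting consecutive equations in (17) gives

$$e^{-y_j}-e^{-y_{j+1}}=\sum_{n\ge1}\big[K_n(y_{j+1-n})-K_n(y_{j-n})\big]\le q_j .$$

Therefore $\Delta_{j_2+1}\le e^3\varepsilon^2$, and $\nu_{j_2}\ge\varepsilon/2$. Since (22) is finite, $\delta>0$. The integral equals $(\pi+o(1))/\sqrt{2\delta}$.

*Suppose $w=w^*$.* Then $H_w(1)=0$, so (20) gives $\bar y\le1$. Hence $j_2=B-1$. Since $H_w'\ge w$, (20) also gives

$$w(1-\bar y)\le\delta+(1-\bar y)^2/2 .$$

For $\varepsilon\le w$, this implies $1-\bar y\le2\delta/w$. Thus $\nu_{j_2}=O(\delta)$. Also $\delta>0$, because $q(\bar y)>0$. The integral equals $(\pi/2+o(1))/\sqrt{2\delta}$.

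Let $B\to\infty$ in (22), and then let $\varepsilon\to0$. We obtain $\delta\sim\pi^2/(2B^2)$ in the first case and $\delta\sim\pi^2/(8B^2)$ in the second.

### D. The Case $w>w^*$

Now $\zeta=\zeta_w\in(0,1)$ is the root of $H_w$, and (20) gives $\bar y\le\zeta$. The equation defining $\sigma$ is equivalent to

$$\sum_{n\ge0}K_n'(\zeta)\,\sigma^n=\int_0^\zeta e^{t(\sigma-1)}dt=1 .\tag{23}$$

For $j\ge2$, subtracting consecutive equations in (17) and using convexity gives

$$\sum_{n\ge0}K_n'(y_{j-n-1})\,\Delta_{j-n}\le\Delta_j\le\sum_{n\ge0}K_n'(\zeta)\,\Delta_{j-n}.\tag{24}$$

*Upper bound.* We have $\Delta_1\le1$ and $K_0'(\zeta)<1$. Induction with (23) and (24) gives $\Delta_j\le\sigma^{1-j}$. Then (19) and (23) give $q_j\le C\sigma^{-j}$, with $C$ independent of $B$. By (20), $\bar y\to\zeta$. Finally,

$$\Gamma_B(w)-\Gamma(w)=q(\zeta)=q(\bar y)-\int_{\bar y}^{\zeta}(1-t)\,dt\le C\sigma^{1-B}.\tag{25}$$

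*Lower bound.* On $[\zeta/2,\zeta]$, there is a constant $c>0$ such that

$$H_w'(t)=1-t+\mathbb E(t-\alpha Y)_+\ge(1+c)(1-t).$$

By (20), the integral in (25) is at most $q(\bar y)/(1+c)$ for large $B$. In view of (19), $\Gamma_B(w)-\Gamma(w)$ is then at least a constant multiple of $\Delta_{B-1}$.

Fix $\sigma'>\sigma$. Choose $\zeta'<\zeta$ and $n_0$ such that $\sum_{n\le n_0}K_n'(\zeta')(\sigma')^n\ge1$. Since $\bar y\to\zeta$ and $\Delta_j\le\sigma^{1-j}$, there is a fixed $j_0\ge1$ such that $y_j\ge\zeta'$ for all $j\ge j_0$ and all large $B$.

The first $j_0+n_0$ increments are bounded below by a positive constant independent of $B$, because $\Delta_1\ge\beta^2/2$ and $\Delta_j\ge K_1'(\beta)\Delta_{j-1}$. Induction with the left inequality in (24) now gives $\Delta_j\ge c'(\sigma')^{-j}$ for a constant $c'>0$. Letting $\sigma'\downarrow\sigma$ completes part 2.

### E. Proof of Part 3

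For $\lambda<\mu$, Theorems 3 and 4 give

$$\Gamma(w)\le\lambda g_\infty(w)\le\lambda g_B(w).$$

Let $\lambda\to0$, and then let $B\to\infty$. By parts 1 and 2, $\lambda g_\infty(w)\to\Gamma(w)$.

Next, $\lambda x^*\to1$ and $\lambda A^*\to1/2$. Lemma 2 with $V(z)=(1-z)_+^2/2$ gives $\lambda^2D_w(x^*)\to-H_w(1)$. This limit is positive for $w<w^*$ and negative for $w>w^*$. Hence $w_c\to w^*$. ∎

## Appendix G: Proof of Corollary 1

The function $\Gamma$ is a limit of concave functions, so it is concave. Where it is differentiable, the supporting line with weight $w$ touches the region at

$$I=\Gamma+\alpha\Gamma',\qquad A=\Gamma-w\Gamma' .$$

For $0<w<w^*$, this point is $(1/2,1/2)$.

For $w^*<w<1$, put $\zeta=\zeta_w$ and $s=\zeta/\alpha$. The equation $H_w(\zeta)=0$ becomes $w(s-1)=\alpha e^{-s}$. Hence $\alpha=(s-1)/(s-1+e^{-s})$, and $s$ ranges over $(1,1+\theta^*)$. At the root,

$$\partial_yH_w=ws,\qquad\partial_wH_w=\alpha(s-1)+w(s^2+s-1).$$

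Implicit differentiation gives

$$\Gamma'(w)=-(1-\zeta)\Big[\frac{(s-1)^2e^s}{s}+s+1-\frac1s\Big].$$

Substitution yields (9). The endpoints $(0,1)$ and $(1/2,1/2)$ follow by continuity. ∎

## References

[1] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[2] A. Nikkhah, A. Ephremides, and N. Pappas, "Age of actuation in a wireless power transfer system," arXiv:2303.00507, 2023.

[3] A. Nikkhah, A. Ephremides, and N. Pappas, "Age of actuation and timeliness: Semantics in a wireless power transfer system," arXiv:2312.13919, 2023.

[4] A. Nikkhah, A. Ephremides, and N. Pappas, "When fresh information is not enough: Age-of-actuation-optimal scheduling for energy-harvesting actuators," arXiv:2610.22304, 2026.

[5] A. Nikkhah, A. Ephremides, and N. Pappas, "Semantics in actuation systems: From age of actuation to age of actuated information," arXiv:2601.15496, 2026.

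[6] R. D. Yates, "Lazy is timely: Status updates by an energy harvesting source," in *Proc. IEEE ISIT*, 2015.

[7] X. Wu, J. Yang, and J. Wu, "Optimal status update for age of information minimization with an energy harvesting source," *IEEE Trans. Green Commun. Netw.*, vol. 2, no. 1, pp. 193–204, 2018.

[8] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies," arXiv:1806.07271, 2018.

[9] B. T. Bacinoglu, Y. Sun, E. Uysal, and V. Mutlu, "Optimal status updating with a finite-battery energy harvesting source," arXiv:1905.06679, 2019.

[10] S. Feng and J. Yang, "Age of information minimization for an energy harvesting source with updating erasures: With and without feedback," arXiv:1808.05141, 2018.

[11] A. Arafa, J. Yang, S. Ulukus, and H. V. Poor, "Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources," arXiv:2109.06855, 2021.

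[12] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[13] Y. Pomeau and P. Manneville, "Intermittent transition to turbulence in dissipative dynamical systems," *Commun. Math. Phys.*, vol. 74, pp. 189–197, 1980.
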